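\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}


\begin{document}

\title[On the generator of an optimal state semigroup]
{On the generator of an optimal state semigroup: a short proof via the resolvent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acquistapace and Bucci determined the domain of the generator of the optimal state
semigroup in the infinite horizon linear-quadratic problem for a class of exponentially
stable boundary control systems, provided two exponents in the hypotheses satisfy
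$\epsilon<1-\gamma$. We give a short proof of their theorem. From the theory of the
optimization problem we take only the existence of the optimal semigroup and the feedback
law, with a gain bounded on $\cD((-A)^\epsilon)$. Both set inclusions then follow from one
elementary lemma on the pair $(A,B)$, with no interpolation spaces and no bootstrap.
Under the same standing hypotheses the proof works for every $\epsilon\in(0,1)$, so the
constraint $\epsilon<1-\gamma$ is not needed.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

In the infinite horizon linear-quadratic (LQ) problem one minimizes
\begin{equation}\label{e:cost}
J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt
\end{equation}
over $u\in L^2(0,\infty;U)$, where $y'=Ay+Bu$ and $y(0)=y_0\in Y$. Under suitable
hypotheses the optimal trajectories are the orbits of a $C_0$-semigroup $\Phi(t)$, and the
optimal control is given by the feedback $\hat u=-B^*P\hat y$, with $P$ the optimal cost
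operator. The generator $A_P$ of $\Phi(t)$ is then formally $A-BB^*P$. When the control
acts on the boundary, $B$ is unbounded and the feedback changes the boundary conditions,
so the domain of $A_P$ has to be identified.

For parabolic equations the gain $B^*P$ is bounded on $Y$, and the description of
$\cD(A_P)$ is classical \cite{LT}. We are concerned with the class of systems introduced by
Acquistapace, Bucci and Lasiecka \cite{ABL05,ABL13} in order to treat coupled
hyperbolic-parabolic equations. Here $e^{At}$ need not be analytic. The kernel
$B^*e^{A^*t}$ has a component with a singularity of order $t^{-\gamma}$, and the gain is
only known to be bounded on $\cD((-A)^\epsilon)$ for a certain $\epsilon>0$. The results of
\cite{ABL13} give
\begin{equation}\label{e:inclusion}
\cD(A_P)\subseteq\bigcap_{\vartheta\in(0,1-\gamma)}
\big\{x\in\cD((-A)^\vartheta)\colon\ x-A^{-1}BB^*Px\in\cD(A)\big\},
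\end{equation}
and the main theorem of Acquistapace and Bucci \cite{AB22} states that equality holds if
$\epsilon<1-\gamma$.

Their proof, the only earlier one we know, studies trajectories near $t=0$. The inclusion
\eqref{e:inclusion} rests on $L^p$ bounds for the optimal control with $p$ large, on real
interpolation, and on the formula for $A_P$ found in \cite{ABL13}. For the converse, a
bound on $\Phi(t)x-x$ in $\cD((-A)^\epsilon)$ is improved by a bootstrap. Two cases are
then distinguished to show that the difference quotients converge.

We work with the resolvent instead. A Laplace transform of the state equation shows that
every element of $\cD(A_P)$ has the form $(\lambda-A)^{-1}(f+Bv)$ with $f\in Y$ and
$v\in U$. Its regularity is therefore a property of the pair $(A,B)$ alone. For the
converse inclusion, since $\lambda-A_P$ is surjective, it suffices that
$\lambda-A+BB^*P$ be injective for one $\lambda>0$. For large $\lambda$ this comes from
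H\"older's inequality. No relation between $\epsilon$ and $\gamma$ enters.

The devices we use are known. It is a standard fact that a surjective operator has no
proper injective extension. The reduction of a closed-loop eigenvalue problem to a fixed
point equation involving $(\lambda-A)^{-1}B$ is found in Salamon \cite{Sal} and, in a general
form, in Adler and Engel \cite[Theorem~2.3 and Corollary~2.6]{AE}. Resolvent bounds are
routinely derived from integral bounds in the theory of admissible operators
\cite[Chapter~4]{TW}, and the summation over intervals in \eqref{e:sum} below is also used
in \cite{ABL13}. Closed-loop generators have been described for regular linear systems by
Weiss \cite{W}, for Pritchard--Salamon systems in \cite{CLTZ,GZH}, and in operator-theoretic
terms in \cite{ABE}. We need none of these perturbation theorems, since $\Phi(t)$ is
already known to be a semigroup. Our contribution is the observation that the elementary
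devices above suffice for both inclusions.

The next two subsections contain the hypotheses and the statements. The proofs are in
Section~\ref{s:proofs}, and Section~\ref{s:constraint} comments on the condition
$\epsilon<1-\gamma$.

\subsection{The setting: control system and optimal state semigroup}\label{ss:setting}
Let $Y$, $U$, $Z$ be separable complex Hilbert spaces, let $R\in\cL(Y,Z)$, and write
$Y_{-1}=[\cD(A^*)]'$. The hypotheses are those of \cite{ABL13,AB22}.

\begin{assumptions}\label{a:basic}
The operator $A$ generates a $C_0$-semigroup on $Y$ with
$\|e^{At}\|_{\cL(Y)}\le Me^{-\omega t}$ for some $M\ge1$, $\omega>0$, and
$B\in\cL(U,Y_{-1})$.
\end{assumptions}

We use two groups of textbook facts; see \cite[Section~II.5]{EN} and
\cite[Chapter~3]{Haase}. First, $e^{At}$ extends to an exponentially stable
$C_0$-semigroup on $Y_{-1}$. Its generator extends $A$, has domain $Y$, and is again denoted
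by $A$. For $\lambda\ge0$ the operator $\lambda-A$ maps $Y$ bijectively onto $Y_{-1}$ and
$\cD(A)$ onto $Y$. Moreover $B^*\in\cL(\cD(A^*),U)$ and
\begin{equation}\label{e:adjoint}
\big((\lambda-A)^{-1}Bu,z\big)_Y=\big(u,B^*(\lambda-A^*)^{-1}z\big)_U,
\qquad u\in U,\ z\in Y.
\end{equation}
Second, the fractional powers of $-A$ are defined, obey the law of exponents, and satisfy
\begin{equation}\label{e:powers}
(-A)^{-\alpha}z=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{At}z\,dt,
\qquad \alpha>0,\ z\in Y.
\end{equation}
The same holds for $A^*$, so $(-A^*)^{-\alpha}$ is the adjoint of $(-A)^{-\alpha}$. We write
$Y_\alpha$ for the Banach space $\cD((-A)^\alpha)$ with norm
$\|x\|_\alpha=\|(-A)^\alpha x\|_Y$. For $0<\alpha<1$ we have continuous embeddings
$\cD(A)\subseteq Y_\alpha\subseteq Y$.

\begin{assumptions}\label{a:kernel}
For $t>0$ and $z\in\cD(A^*)$ one has $B^*e^{A^*t}z=F(t)z+G(t)z$, where
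$F(t)\in\cL(Y,U)$ and $G(t)\in\cL(\cD(A^*),U)$. There are constants $\gamma\in(0,1)$,
$q\in(1,2)$ and $N,\eta,T,\epsilon>0$ such that:
\begin{enumerate}
\item[1.] $\|F(t)\|_{\cL(Y,U)}\le Nt^{-\gamma}e^{-\eta t}$ for all $t>0$;
\item[2.] $G(\cdot)\in\cL(Y,L^p(0,T;U))$ for all $p\in[1,\infty)$;
\item[3a.] $G(\cdot)(-A^*)^{-\epsilon}\in\cL(Y,C([0,T];U))$;
\item[3b.] $R^*R\in\cL(Y_\epsilon,\cD((-A^*)^\epsilon))$;
\item[3c.] the map $z\mapsto B^*e^{A^*\cdot}(-A^*)^\epsilon z$, defined on
$\cD((-A^*)^{1+\epsilon})$, extends to an element of $\cL(Y,L^q(0,T;U))$.
\end{enumerate}
\end{assumptions}

The state associated with $y_0\in Y$ and $u\in L^2(0,\infty;U)$ is
\begin{equation}\label{e:mild}
y(t)=e^{At}y_0+\int_0^te^{A(t-s)}Bu(s)\,ds,
\end{equation}
with the integral taken in $Y_{-1}$. The following published result provides the objects
$A_P$ and $B^*P$ to which the main theorem refers. It is all that we take from LQ theory.

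\begin{theorem}[Part of {\cite[Theorem~1.5]{ABL13}}]\label{t:lq}
Let Assumptions~\ref{a:basic} and~\ref{a:kernel} hold.
\begin{enumerate}
\item[(i)] For each $y_0\in Y$, the functional \eqref{e:cost} subject to \eqref{e:mild} has
a unique minimizer $\hat u\in L^2(0,\infty;U)$. The corresponding state is $\Phi(t)y_0$,
where $\Phi(t)$ is an exponentially stable $C_0$-semigroup on $Y$.
\item[(ii)] Let $Px=\int_0^\infty e^{A^*t}R^*R\,\Phi(t)x\,dt$. The gain $K:=B^*P$ belongs
to $\cL(Y_\epsilon,U)$, and
\begin{equation}\label{e:feedback}
\hat u(t)=-B^*P\,\Phi(t)y_0\qquad\text{for a.e. }t>0.
\end{equation}
\end{enumerate}
\end{theorem}

We apply \eqref{e:feedback} only to trajectories that we have first shown to be continuous
in $Y_\epsilon$. No statement of \cite{ABL13} or \cite{AB22} about the generator is used.

\subsection{The domain of the generator: statement of the results}\label{ss:statements}
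All the estimates we need are in the next lemma, which does not involve the optimization
problem. As usual, $q'$ is the exponent conjugate to $q$.

\begin{lemma}[Regularity of the control operator]\label{l:B}
Let Assumptions~\ref{a:basic} and~\ref{a:kernel} hold with $\epsilon\in(0,1)$. Then:
\begin{enumerate}
\item[(a)] $A^{-1}B\in\cL(U,Y_\vartheta)$ for every $\vartheta\in(0,1-\gamma)$;
\item[(b)] $(\lambda-A)^{-1}B\in\cL(U,Y_\epsilon)$ for every $\lambda>0$, with norm at most
$c\,\lambda^{-1/q'}$, where $c$ does not depend on $\lambda$.
\end{enumerate}
\end{lemma}

Let $A_P$ be the generator of $\Phi(t)$. For $\vartheta\in(0,1)$ set
\begin{equation*}
E_\vartheta=\big\{x\in Y_\vartheta\colon\ x-A^{-1}BKx\in\cD(A)\big\}.
\end{equation*}
It is understood that $x$ lies in the domain $Y_\epsilon$ of $K$, so that
$E_\vartheta=E_\epsilon\cap Y_\vartheta$. If $\epsilon<1-\gamma$, this convention does not
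affect the intersection below, because $E_\epsilon$ is one of the sets intersected.
Proposition~\ref{p:extension} shows that it has no effect in the remaining case either.

\begin{theorem}[Main result]\label{t:main}
Let Assumptions~\ref{a:basic} and~\ref{a:kernel} hold with $\epsilon\in(0,1)$. Then
\begin{equation}\label{e:main}
\cD(A_P)=E_\epsilon=\bigcap_{\vartheta\in(0,1-\gamma)}E_\vartheta,
\end{equation}
and $A_Px=A(x-A^{-1}BB^*Px)$ for $x\in\cD(A_P)$.
\end{theorem}

The main theorem of \cite{AB22} is the case $\epsilon<1-\gamma$.

\section{From a resolvent bound to the set equality}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:B}]
Let $V=\cD((A^*)^2)$ with the graph norm. It is dense in $Y$, and $e^{A^*t}$ restricts to
an exponentially stable $C_0$-semigroup on $V$. Constants denoted by $c$ do not depend on
$\lambda$, $u$ or $z$.

\smallskip\noindent
{\bf 1.} We start with two observations. Let $C\in\cL(V,U)$, and let $\varphi\ge0$ be
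nonincreasing on $(0,\infty)$ and integrable on $(0,T)$. Suppose that
\begin{equation}\label{e:local}
\int_0^T\varphi(t)\,\|Ce^{A^*t}z\|_U\,dt\le m\|z\|_Y\qquad\forall z\in V.
\end{equation}
Since $\varphi(t+jT)\le\varphi(t)$, it follows that for $z\in V$
\begin{equation}\label{e:sum}
\begin{split}
\Big\|C\int_0^\infty\varphi(t)e^{A^*t}z\,dt\Big\|_U
&\le\sum_{j=0}^\infty\int_0^T\varphi(t)\,\|Ce^{A^*t}e^{A^*jT}z\|_U\,dt\\
&\le\frac{Mm}{1-e^{-\omega T}}\,\|z\|_Y.
\end{split}
\end{equation}

Next, for $y\in Y$ and $\sigma\in(0,1)$,
\begin{equation}\label{e:duality}
|(y,(-A^*)^\sigma z)_Y|\le k\|z\|_Y\quad\forall z\in V
\qquad\Longrightarrow\qquad y\in Y_\sigma,\quad\|y\|_\sigma\le k.
\end{equation}
Indeed, the Riesz theorem gives $w\in Y$ with $\|w\|_Y\le k$ and
$(y,(-A^*)^\sigma z)_Y=(w,z)_Y$ on $V$. Replacing $z$ by $(-A^*)^{-\sigma}z\in V$ yields
$y=(-A)^{-\sigma}w$.

\smallskip\noindent
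{\bf 2.} To prove (a), take $C=B^*$ and $\varphi(t)=t^{-\vartheta}$. Choose
$p\in(1,\infty)$ so large that $\vartheta p'<1$. By items 1 and 2 of
Assumptions~\ref{a:kernel} and H\"older's inequality, \eqref{e:local} holds with
\begin{equation*}
m=N\int_0^Tt^{-\vartheta-\gamma}\,dt
+\Big(\int_0^Tt^{-\vartheta p'}\,dt\Big)^{1/p'}\|G(\cdot)\|_{\cL(Y,L^p(0,T;U))}<\infty.
\end{equation*}
Then \eqref{e:adjoint}, \eqref{e:powers} with $\alpha=1-\vartheta$, and \eqref{e:sum} give,
for $u\in U$ and $z\in V$,
\begin{equation*}
|(A^{-1}Bu,(-A^*)^\vartheta z)_Y|=|(u,B^*(-A^*)^{\vartheta-1}z)_U|\le c\,\|u\|_U\|z\|_Y.
\end{equation*}
Now (a) follows from \eqref{e:duality}.

\smallskip\noindent
{\bf 3.} To prove (b), take $C=B^*(-A^*)^\epsilon$ and $\varphi(t)=e^{-\lambda t}$. By
item 3c and H\"older's inequality, \eqref{e:local} holds with $m=c\,\lambda^{-1/q'}$. The
integral on the left of \eqref{e:sum} is now $(\lambda-A^*)^{-1}z$, so
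\begin{equation*}
|((\lambda-A)^{-1}Bu,(-A^*)^\epsilon z)_Y|=|(u,C(\lambda-A^*)^{-1}z)_U|
\le c\,\lambda^{-1/q'}\|u\|_U\|z\|_Y.
\end{equation*}
Again \eqref{e:duality} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $x\in Y_\epsilon$ we have $Ax-BKx=A(x-A^{-1}BKx)$ in $Y_{-1}$. Hence
\begin{equation}\label{e:E}
E_\epsilon=\{x\in Y_\epsilon\colon\ Ax-BKx\in Y\}.
\end{equation}
By Lemma~\ref{l:B}(b) we can fix $\lambda>0$ such that
\begin{equation}\label{e:small}
\|(\lambda-A)^{-1}BK\|_{\cL(Y_\epsilon)}<1.
\end{equation}

\smallskip\noindent
{\bf 1.} {\em $\cD(A_P)$ is contained in $Y_\epsilon$, and in $Y_\vartheta$ for every
$\vartheta\in(0,1-\gamma)$.}
Let $x\in\cD(A_P)$ and $f=(\lambda-A_P)x$. Let $\hat u\in L^2(0,\infty;U)$ be the optimal
control for the initial state $f$, and put $v=\int_0^\infty e^{-\lambda t}\hat u(t)\,dt\in U$.
The Laplace transform of \eqref{e:mild}, computed in $Y_{-1}$ by Fubini's theorem, is
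\begin{equation*}
x=\int_0^\infty e^{-\lambda t}\Phi(t)f\,dt=(\lambda-A)^{-1}f+(\lambda-A)^{-1}Bv.
\end{equation*}
The first term on the right is in $\cD(A)$. The second is in $Y_\epsilon$ by
Lemma~\ref{l:B}(b). It is also in $Y_\vartheta$ by Lemma~\ref{l:B}(a), because
\begin{equation}\label{e:resolvent}
(\lambda-A)^{-1}Bv+A^{-1}Bv=\lambda(\lambda-A)^{-1}A^{-1}Bv\in\cD(A).
\end{equation}

\smallskip\noindent
{\bf 2.} {\em $\cD(A_P)\subseteq E_\epsilon$, and $A_P=A-BK$ on $\cD(A_P)$.}
Give $\cD(A_P)$ the graph norm. Both $\cD(A_P)$ and $Y_\epsilon$ are Banach spaces
continuously embedded in $Y$, so the inclusion $\cD(A_P)\subseteq Y_\epsilon$ is continuous
by the closed graph theorem. Thus for $x\in\cD(A_P)$ the orbit $\Phi(\cdot)x$ is continuous
in $Y_\epsilon$, and $BK\Phi(\cdot)x$ is continuous in $Y_{-1}$. By \eqref{e:mild} and
\eqref{e:feedback},
\begin{equation*}
\frac{\Phi(t)x-x}{t}=\frac{e^{At}x-x}{t}-\frac1t\int_0^te^{A(t-s)}BK\Phi(s)x\,ds.
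\end{equation*}
Letting $t\to0^+$ in $Y_{-1}$ gives $A_Px=Ax-BKx$. Since $A_Px\in Y$, \eqref{e:E} shows that
$x\in E_\epsilon$.

\smallskip\noindent
{\bf 3.} {\em $E_\epsilon\subseteq\cD(A_P)$.}
Let $x\in E_\epsilon$. By \eqref{e:E}, $f:=(\lambda-A+BK)x$ belongs to $Y$. Put
$w=x-(\lambda-A_P)^{-1}f$. By step 2, $w\in Y_\epsilon$ and $(\lambda-A+BK)w=0$, that is,
\begin{equation*}
w=-(\lambda-A)^{-1}BKw.
\end{equation*}
Now \eqref{e:small} forces $w=0$, so $x\in\cD(A_P)$.

\smallskip
Steps 2 and 3 give $\cD(A_P)=E_\epsilon$ and the formula for $A_P$. By step 1,
$E_\vartheta=E_\epsilon\cap Y_\vartheta=\cD(A_P)$ for every $\vartheta\in(0,1-\gamma)$. This
proves \eqref{e:main}.
\end{proof}

\section{The $\epsilon$-$\gamma$ constraint: closing remarks}\label{s:constraint}

When $\epsilon\ge1-\gamma$, every space $Y_\vartheta$ in the intersection \eqref{e:main}
contains $Y_\epsilon$. One might then prefer to define $E_\vartheta$ by means of an extension
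of the gain beyond $Y_\epsilon$. This produces the same sets.

\begin{proposition}\label{p:extension}
Under the hypotheses of Theorem~\ref{t:main}, let $\tilde K\colon\cD(\tilde K)\to U$ be any
extension of $K$, with $Y_\epsilon\subseteq\cD(\tilde K)\subseteq Y$. Then
\begin{equation*}
\cD(A_P)=\big\{x\in\cD(\tilde K)\colon\ x-A^{-1}B\tilde Kx\in\cD(A)\big\}.
\end{equation*}
\end{proposition}

\begin{proof}
The identity \eqref{e:resolvent} holds for every $v\in U$. With Lemma~\ref{l:B}(b), it shows
that $A^{-1}B$ maps $U$ into $Y_\epsilon$. Hence every $x$ in the set on the right belongs
to $Y_\epsilon$, where $\tilde K=K$. That set is therefore $E_\epsilon$.
\end{proof}

\begin{remark}
In the present approach, the constraint $\epsilon<1-\gamma$ offers a second route to
\eqref{e:small}, from Lemma~\ref{l:B}(a) alone. Take $\vartheta\in(\epsilon,1-\gamma)$ and
$\beta=1+\epsilon-\vartheta\in(0,1)$. The moment inequality
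$\|y\|_\beta\le c\,\|y\|_Y^{1-\beta}\|Ay\|_Y^\beta$ for $y\in\cD(A)$
\cite[Section~II.5]{EN} gives
$\|(-A)^\beta(\lambda-A)^{-1}\|_{\cL(Y)}\le c\,\lambda^{\beta-1}$. Consequently
\begin{equation*}
\|(\lambda-A)^{-1}Bu\|_\epsilon
=\|(-A)^\beta(\lambda-A)^{-1}(-A)^\vartheta A^{-1}Bu\|_Y
\le c\,\lambda^{\epsilon-\vartheta}\|u\|_U.
\end{equation*}
\end{remark}

The constraint is checked in \cite{AB22} for a thermoelastic plate, an acoustic-structure
interaction and a fluid-elasticity interaction. For these three models
Theorem~\ref{t:main} recovers the known domains. For any model that satisfies
Assumptions~\ref{a:basic} and~\ref{a:kernel} with $\epsilon<1$, the comparison of
$\epsilon$ with $1-\gamma$ can be omitted.

\end{document}
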